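\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Optimal Dimension Independent Generalization for Convex Optimization
under Pure and Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
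\maketitle

\begin{abstract}
This paper determines how the cost of privacy in unconstrained Lipschitz convex learning depends on the spectrum of the Hessian. Let $d_\lambda$ be the largest effective dimension, at scale $\lambda$, of a Hessian of the population loss. For $\ln(en)/\sqrt n\le\epsilon\le1$, we obtain $(\epsilon,\delta)$-differential privacy with excess generalization error of order
\[
\frac1{\sqrt n}+\inf_{\lambda>0}\Big[\lambda+\frac{\min\{d_\lambda,\sqrt{d_\lambda\ln(1/\delta)}\}}{n\epsilon}\Big].
\]
A lower bound matches this up to an absolute constant for every nondegenerate spectrum, when $\delta$ is zero or polynomially small. Single-pass DP-SGD attains the second branch of the minimum. The first branch holds under pure privacy, and comes from a random subspace reduction that applies to general convex losses. The results sharpen the trace bounds of Ma, Marinov and Zhang, weaken their Hessian assumption, and extend dimension independence to $\delta=0$.
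\end{abstract}

\section{Introduction}

Let $S_n=\{z_1,\dots,z_n\}$ be an i.i.d.\ sample from a distribution $\cD$, and let the loss $\ell(w,z)$ be convex and $G$-Lipschitz in $w\in\R^d$. Write $F(w)=\E_{z\sim\cD}\,\ell(w,z)$. We measure an estimator $\hat w\in\R^d$ by its excess generalization error against a Euclidean ball,
\[
\cE(\hat w)=\E F(\hat w)-\min_{\|w\|\le D}F(w).
\]
Stochastic gradient descent (SGD) achieves $\cE=O(GD/\sqrt n)$ in every dimension. Under differential privacy, the worst-case error grows polynomially with $d$.

Ma, Marinov and Zhang \cite{mmz} showed that a curvature bound can remove this growth. Suppose that a single matrix $H$ dominates all Hessians of $F$. For $G=D=1$, their main theorems bound the error of SGD with Gaussian noise (DP-SGD) by
\begin{equation}\label{eq:mmz}
\tilde O\Big(\frac1{\sqrt n}+\frac{\tr(H)\ln(1/\delta)}{\epsilon^2n}\Big).
\end{equation}
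A bounded trace therefore gives the non-private rate, up to logarithms, at $\epsilon=n^{-1/4}$. This leaves open whether $n^{-1/4}$ is the true threshold, whether the trace is the right parameter, and whether anything similar holds for $\delta=0$.

We answer these questions in terms of the effective dimension
\[
d_\lambda(H)=\tr\big(H(H+\lambda I)^{-1}\big),
\]
which is familiar from kernel regression \cite{zhang}. Put $\Phi_\delta(x)=\min\{x,\sqrt{x\ln(1/\delta)}\}$, with $\Phi_0(x)=x$. Under the conditions of Corollary~\ref{cor:minimax}, the minimax error for the matrix $H$ is of order $\min\{GD,R(H)\}$, where
\begin{equation}\label{eq:rate}
R(H)=\frac{GD}{\sqrt n}+\inf_{\lambda>0}\Big[\lambda D^2+GD\,\frac{\Phi_\delta(d_\lambda(H))}{n\epsilon}\Big].
\end{equation}
The algorithms use no information about eigenvectors. Their analysis does not need a dominating matrix either: a bound on the effective dimension at each point is enough.

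\section{Related Work}

Without further structure, the cost of privacy is $GD\sqrt{d\ln(1/\delta)}/(n\epsilon)$ for $\delta>0$ and $GDd/(n\epsilon)$ for $\delta=0$ \cite{bst,su,bftt,fkt,ald}. The lower bounds persist for unconstrained problems \cite{lll}. When the output must lie in a ball, they hold already for linear losses, whose Hessian is zero \cite{bst}. We therefore leave the output unconstrained, as in \cite{mmz}.

Most dimension independent results concern generalized linear models \cite{jt,sstt}. Arora et al.\ \cite{abgmu} obtain the privacy cost $(n\epsilon)^{-2/3}$ for smooth nonnegative links, with a lower bound for the squared loss. Lee, Park and Ahn \cite{lpa} treat kernel methods. Both works use random projections, as does the work \cite{nuz} on large-margin halfspaces. These arguments project the feature vectors, so they need the loss to depend on $w$ through an inner product. Bombari et al.\ \cite{blsm} analyze one-pass private Gaussian linear regression, including power-law spectra, when $d$ is proportional to $n$.

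For general convex losses, Li et al.\ \cite{li} assume that gradients are small outside fixed low-dimensional subspaces; see also \cite{lll}. These upper bounds require $\delta>0$. The closest work is \cite{mmz}. Although its theorems are stated with $\tr(H)$, its proofs pass through a log-determinant of the form $\ln|I+H/\lambda|$, which is an upper bound on $d_\lambda(H)$ and is often within a logarithmic factor of it. For DP-SGD, our improvement over that intermediate estimate is the removal of the logarithms and of the dominating matrix. The larger steps are the bound under pure privacy for general convex losses and the lower bound for arbitrary spectra. We know of no earlier version of either.

Several of our tools are borrowed. A Moreau envelope whose parameter shrinks along the run is used for last-iterate analysis by Grimmer and Shen \cite{gs} and by Condat and Richt\'arik \cite{cr}, who also bound the effect of noise by its curvature. We use the trace of that curvature. The noise schedule of Theorem~\ref{thm:single} rests on amplification by iteration \cite{fmtt} and appears in \cite{blsm}. Lipschitz extensions are used for pure private optimization by Lowy \cite{lowy}, and the loop in Algorithm~\ref{alg:pure} is the localization method of \cite{fkt,ald}. Random subspaces are studied through convex duality in \cite{lp}, and combining duality with Gordon's inequality is standard \cite{toh}. The lower bound builds on fingerprinting \cite{buv} and on the replication argument of Steinke and Ullman \cite{su}.

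\section{Main Results}

Throughout, $1/n\le\epsilon\le1$ and $0\le\delta\le1/2$. Vector norms are Euclidean, $\|H\|$ is the operator norm, and $c,C$ denote positive absolute constants. Two datasets are neighbors if they differ in one entry.

\begin{definition}
An algorithm $\cA$ is $(\epsilon,\delta)$-DP if $P(\cA(S)\in E)\le e^\epsilon P(\cA(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. It is $\rho$-zCDP if the R\'enyi divergences satisfy $D_\alpha(\cA(S)\|\cA(S'))\le\alpha\rho$ for all neighbors and all $\alpha>1$.
\end{definition}

A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP \cite{bs}. Hence $\rho=\epsilon^2/(8\ln(1/\delta))$ gives $(\epsilon,\delta)$-DP.

\begin{assumption}\label{as:lip}
For every $z$, the function $\ell(\cdot,z)$ is convex and $G$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}\label{as:c2}
The population loss $F$ is twice continuously differentiable.
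\end{assumption}

The privacy guarantees use only Assumption~\ref{as:lip}. The error bounds are stated with
\[
d_\lambda=\sup_w d_\lambda(\nabla^2F(w)).
\]
This quantity is nonincreasing in $\lambda$. It is at most $d$ and at most $\sup_w\tr(\nabla^2F(w))/\lambda$. If $\nabla^2F\preceq H$ everywhere, it is also at most $d_\lambda(H)$.

\begin{algorithm}[h]
\KwIn{step sizes $\eta_t$, noise levels $\sigma_t$}
$w_1=0$\;
\For{$t=1,\dots,T$}{
Let $f_t$ be the average loss on the current mini-batch\;
$w_{t+1}=U_{\eta_t,f_t}(w_t)+\sigma_t\xi_t$, with $\xi_t\sim N(0,I)$\;
}
\caption{DP-SGD}\label{alg:sgd}
\end{algorithm}

If all losses are $(2/\max_t\eta_t)$-smooth, Algorithm~\ref{alg:sgd} uses the gradient step $U_{\eta,f}(x)=x-\eta\nabla f(x)$. The same step size condition is used in the single-pass privacy proof of \cite{mmz}. Otherwise the algorithm uses the proximal step $U_{\eta,f}(x)=\arg\min_u[f(u)+\|u-x\|^2/(2\eta)]$. The results hold in both cases.

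\subsection*{Single Pass Setting}

\begin{theorem}\label{thm:single}
Let $\lambda,\rho>0$. Run Algorithm~\ref{alg:sgd} with $T=n$, $f_t=\ell(\cdot,z_t)$, and
\[
\eta_t=\frac{4(n+1-t)^2}{\lambda n^3},\qquad
\sigma_t^2=\frac{2G^2}{\rho}(\eta_t^2-\eta_{t+1}^2).
\]
The last iterate is $\rho$-zCDP, and for all $w\in\R^d$,
\[
\E F(w_{n+1})\le F(w)+\frac\lambda2\|w\|^2+\frac{9G^2}{\lambda n}+\frac{64G^2d_\lambda}{\lambda\rho n^2}.
\]
\end{theorem}

For $G=D=1$ and $\lambda=n^{-1/2}$, this is \eqref{eq:mmz} with no hidden logarithm and with $\tr(H)$ replaced by the smaller quantity $\lambda d_\lambda$. More generally, given $\lambda_0>0$, take
$\lambda=\lambda_0+\frac GD\big(n^{-1/2}+n^{-1}\sqrt{d_{\lambda_0}/\rho}\big)$.
Since $d_\lambda\le d_{\lambda_0}$, we obtain $(\epsilon,\delta)$-DP with
\begin{equation}\label{eq:approx}
\cE(w_{n+1})\le C\Big(\lambda_0D^2+\frac{GD}{\sqrt n}+\frac{GD\sqrt{d_{\lambda_0}\ln(1/\delta)}}{n\epsilon}\Big).
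\end{equation}

\subsection*{Multi Pass Setting}

With several passes, the whole trajectory can be released.

\begin{theorem}\label{thm:multi}
Let $\lambda>0$. Run Algorithm~\ref{alg:sgd} with $\eta_t=\eta=1/(\lambda T)$ and $\sigma_t=\nu\eta G$, in one of two ways:
\begin{enumerate}
\item[(a)] with full batches, $T=n$ and $\nu^2=2/(\rho n)$;
\item[(b)] with one independent uniform index per step, $1\le T\le n^2\epsilon^2/(8\ln(2/\delta))$ and $\nu^2=32\ln(3n/\delta)$.
\end{enumerate}
The sequence of all iterates is $\rho$-zCDP in case (a) and $(\epsilon,\delta)$-DP in case (b). Let $\bar w$ be the average of $w_1,\dots,w_T$ with weights proportional to $(1+1/T)^{-t}$. For all $w\in\R^d$,
\[
\E F(\bar w)\le F(w)+\lambda\|w\|^2+\frac{4G^2}{\lambda n}+\frac{G^2(1+\nu^2(d_\lambda+1))}{2\lambda T}.
\]
\end{theorem}

Case (a) gives \eqref{eq:approx} with $d_{\lambda_0}+1$ in place of $d_{\lambda_0}$. Case (b), with the largest allowed $T$, uses fewer gradients and loses a further factor $\sqrt{\ln(3n/\delta)}$ in the privacy term.

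\subsection*{Pure Privacy Setting}

Gaussian noise cannot give $\delta=0$, and the usual replacement has a variance per coordinate that grows with $d$. Algorithm~\ref{alg:pure} instead works in a random subspace of dimension at most $m$. Here $\B$ is the unit ball of $\R^m$.

\begin{algorithm}[h]
\KwIn{integer $m$, radius $D$, privacy level $\epsilon$}
Set $s=4D/\sqrt m$, $\Lambda=160GD$, $\omega=n^{-1/2}+m/(n\epsilon)$, $k=\lfloor\log_2(n+1)\rfloor$, $v_0=0$\;
Draw $\Gamma\in\R^{d\times m}$ with i.i.d.\ $N(0,1)$ entries\;
Define $\ell_\Gamma(v,z)=\ell(s\Gamma v,z)-\ell(0,z)$ and
$\tilde\ell(v,z)=\min_{u\in\B}[\ell_\Gamma(u,z)+\Lambda\|v-u\|]$\;
\For{$i=1,\dots,k$}{
Let $f_i$ be the average of $\tilde\ell(\cdot,z)$ over $2^{k-i}$ unused samples\;
Set $\gamma_i=8^{-i}/(\Lambda\omega)$ and $\Delta_i=2\Lambda\gamma_i2^{i-k}$\;
$u_i=\arg\min_{u\in\B}[f_i(u)+\|u-v_{i-1}\|^2/(2\gamma_i)]$\;
Draw $b_i\in\R^m$ with density proportional to $e^{-\epsilon\|b\|/\Delta_i}$\;
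Let $v_i$ be the projection of $u_i+b_i$ onto $\B$\;
}
\Return $\hat w=s\Gamma v_k$\;
\caption{Private optimization in a random subspace}\label{alg:pure}
\end{algorithm}

\begin{theorem}\label{thm:pure}
Algorithm~\ref{alg:pure} is $(\epsilon,0)$-DP. For every $\lambda>0$ with $m\ge16(d_\lambda+1)$,
\[
\cE(\hat w)\le17\lambda D^2+CGD\Big(\frac1{\sqrt n}+\frac m{n\epsilon}+e^{-m/20}\Big).
\]
\end{theorem}

For example, let $G=D=1$ and suppose that every Hessian of $F$ has trace at most one. Taking $m$ of order $\sqrt{n\epsilon}$ gives error $O((n\epsilon)^{-1/2})$. So pure privacy with constant $\epsilon$ preserves the rate $n^{-1/2}$ in every dimension. The theorem is statistical: it assumes exact solutions of the convex programs, and we do not analyze the running time.

\subsection*{Optimality}

\begin{theorem}\label{thm:lower}
Let $H\succeq0$ have rank $r$, and suppose that
\begin{equation}\label{eq:cond}
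\|H\|\ge\frac{G}{D\min\{\sqrt n,n\epsilon\}},\qquad 0\le\delta\le\Big(\frac\epsilon{8r}\Big)^2.
\end{equation}
There is an infinitely differentiable loss satisfying Assumption~\ref{as:lip} and $\nabla_w^2\ell(w,z)\preceq H$ for all $w,z$, such that every $(\epsilon,\delta)$-DP estimator has
$\cE(\hat w)\ge c\min\{GD,R(H)\}$ for some $\cD$.
\end{theorem}

The first condition in \eqref{eq:cond} excludes losses that are linear on the ball up to the error of a one-dimensional problem. When $r$ is very large, the theorem can be applied to a low-rank truncation of $H$.

Let $\cE^*(H)=\sup_\ell\inf_{\hat w}\sup_\cD\cE(\hat w)$. Here $\hat w$ ranges over $(\epsilon,\delta)$-DP estimators, and $(\ell,\cD)$ satisfies Assumptions~\ref{as:lip} and~\ref{as:c2} with $\nabla^2F\preceq H$.

\begin{corollary}\label{cor:minimax}
Under \eqref{eq:cond},
\[
c\min\{GD,R(H)\}\le\cE^*(H)\le C\min\Big\{GD,\ R(H)+\frac{GD\ln(en\epsilon)}{n\epsilon}\Big\}.
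\]
In particular, the two sides agree up to an absolute constant when $\epsilon\ge\ln(en)/\sqrt n$.
\end{corollary}

\subsection{Example: bounded trace and polynomial decay}

Let $\mathcal C_1$ be the class of problems satisfying both assumptions in which every Hessian of $F$ has trace at most one. For $a>1$, let $\mathcal C_a$ be the class in which the $i$-th largest eigenvalue of every Hessian is at most $i^{-a}$. For these classes the bounds match over the whole range $1/n\le\epsilon\le1$.

\begin{corollary}\label{cor:poly}
Let $G=D=1$, $a\ge1$, $d\ge\sqrt n$ and $0\le\delta\le\epsilon^2/(64n)$. Up to factors depending only on $a$, the minimax error over $\mathcal C_a$ is
\[
\frac1{\sqrt n}+\min\Big\{\Big(\frac{\ln(1/\delta)}{n^2\epsilon^2}\Big)^{\frac a{2a+1}},\ \Big(\frac1{n\epsilon}\Big)^{\frac a{a+1}}\Big\}.
\]
\end{corollary}

Thus the rate $n^{-1/2}$ is attainable exactly when $\epsilon$ is at least of order
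\[
\min\big\{n^{-\frac12+\frac1{4a}}\sqrt{\ln(1/\delta)},\ n^{-\frac12+\frac1{2a}}\big\}.
\]
The exponent $1/4$ of \cite{mmz} is optimal if only the trace is bounded, and it improves for every $a>1$. At $a=2$ the threshold is $n^{-3/8}\sqrt{\ln(1/\delta)}$ for polynomially small $\delta$, and $\epsilon=n^{-1/4}$ is possible with $\delta=0$.

For a ridge separable loss $\phi(w^\top x,y)$ with $|\phi'|\le1$, $0\le\phi''\le1$ and $\|x\|\le1$, such as the logistic loss, we have $\nabla^2F\preceq\E xx^\top$. The upper bounds then follow the spectrum of the features. Eigenvalues $i^{-a}$ correspond to the decay $k^{-a/2}$ in the gradient condition of \cite{li}. That work needs no smoothness, and gives the exponent $a/(a+1)$ of $1/(n\epsilon)$ with $\delta>0$. For smooth links we get $2a/(2a+1)$ with $\delta>0$, and $a/(a+1)$ with $\delta=0$.

Dropping the dominating matrix also matters. The softmax loss $\ell(w,y)=\ln\sum_{i\le d}e^{w_i}-w_y$ has Hessian trace at most one everywhere, so our bounds do not depend on $d$. Each diagonal entry of its Hessian equals $1/4$ somewhere, so any dominating matrix has trace at least $d/4$.

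\section{Analysis}

This section states the intermediate results and derives the theorems from them. Their proofs are in Section~\ref{sec:proofs}. We write $\xi$ for a standard Gaussian vector in $\R^d$.

For an affine subspace $V\subseteq\R^d$ and $\gamma>0$, define the Moreau envelope
\[
M^V_\gamma(x)=\min_{y\in V}\Big[F(y)+\frac{\|x-y\|^2}{2\gamma}\Big],\qquad M_\gamma=M_\gamma^{\R^d}.
\]
The minimizer $p(x)$ is a proximal map, so both $p(x)$ and $x-p(x)$ are $1$-Lipschitz in $x$. The Hessian enters the upper bounds only through the next lemma.

\begin{lemma}\label{lem:heat}
If $V$ has codimension $j$ and $\gamma\le1/\lambda$, then for all $x$ and $\sigma$,
\[
\E M^V_\gamma(x+\sigma\xi)\le M_\gamma^V(x)+\frac{\sigma^2(d_\lambda+j)}{2\gamma}.
\]
\end{lemma}

A comparator $w$ need not minimize $F$, but it does minimize $F$ on a hyperplane. Let $V_w$ be a hyperplane through $w$ on which $\ip{\nabla F(w)}{y-w}=0$. By convexity, $F\ge F(w)$ on $V_w$. Put $\Psi_w=M^{V_w}_{1/\lambda}-F(w)$, and let $p_w$ be the corresponding minimizer. Then
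\begin{equation}\label{eq:psi}
0\le F(p_w(x))-F(w)\le\Psi_w(x)\le\tfrac\lambda2\|x-w\|^2.
\end{equation}
Lemma~\ref{lem:heat} gives $\E\Psi_w(w+\sigma\xi)\le\lambda\sigma^2(d_\lambda+1)/2$. Since $\Psi_w$ is a sum of two nonnegative terms, the point $y=p_w(w+\sigma\xi)$ satisfies
\begin{equation}\label{eq:repair}
\E F(y)-F(w)\le\tfrac\lambda2\sigma^2(d_\lambda+1),\qquad
\E\|w+\sigma\xi-y\|\le\sigma\sqrt{d_\lambda+1}.
\end{equation}
The perturbation has length about $\sigma\sqrt d$, yet a correction of length $\sigma\sqrt{d_\lambda+1}$ nearly restores the loss.

\subsection{Proof of Theorem~\ref{thm:single}}

\subsubsection*{Convergence and Generalization Analysis}

\begin{proposition}\label{prop:step}
For all $x\in\R^d$ and $\gamma,\eta>0$,
\[
\E_{z\sim\cD}\,M_\gamma\big(U_{\eta,\ell(\cdot,z)}(x)\big)\le M_{\gamma+2\eta}(x)+\frac{\eta^2G^2}{2\gamma}.
\]
\end{proposition}

\subsubsection*{DP Analysis}

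\begin{proposition}\label{prop:dp}
The privacy claims of Theorems~\ref{thm:single}, \ref{thm:multi} and~\ref{thm:pure} hold under Assumption~\ref{as:lip}.
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:single}}

Let $\beta=1/(\lambda n^3)$ and $\gamma_t=\beta(n+2-t)^3$. Fix $t\le n$ and write $j=n+1-t$. Then $\eta_t=4\beta j^2$ and $\gamma_{t+1}=\beta j^3\le1/\lambda$. Also $\gamma_t\le\gamma_{t+1}+2\eta_t$, because $(j+1)^3-j^3\le7j^2$.

The envelope $M_\gamma$ is nonincreasing in $\gamma$, and $z_t$ is independent of $w_t$. Lemma~\ref{lem:heat} and Proposition~\ref{prop:step} therefore give
\[
\E M_{\gamma_{t+1}}(w_{t+1})-\E M_{\gamma_t}(w_t)
\le\frac{\eta_t^2G^2+\sigma_t^2d_\lambda}{2\gamma_{t+1}}
\le8\beta jG^2+\frac{64\beta G^2d_\lambda}\rho,
\]
where we used $j^4-(j-1)^4\le4j^3$. Since $\gamma_1\ge1/\lambda$, we have $M_{\gamma_1}(0)\le F(w)+\lambda\|w\|^2/2$. Since $F$ is $G$-Lipschitz and $\gamma_{n+1}=\beta$, we have $F\le M_{\gamma_{n+1}}+\beta G^2/2$. Summing over $t$ and using $4n(n+1)+1/2\le9n^2$ proves the bound. \qed

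\subsection{Proof of Theorem~\ref{thm:multi}}

\subsubsection*{Convergence and Generalization Analysis}

We compare $w_t$ with $p_w(w_t)$. This comparator depends on the data, but it is as stable as $w_t$ because $p_w$ is $1$-Lipschitz.

\begin{proposition}\label{prop:multi}
In the setting of Theorem~\ref{thm:multi}, let $\psi_t=\E\Psi_w(w_t)$, and let $Q$ be the sum of the last two terms of the claimed bound. For $t\le T$,
\[
\tfrac1T\big(\E F(w_t)-F(w)-Q\big)\le\big(1+\tfrac1T\big)\psi_t-\psi_{t+1}.
\]
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:multi}}

Multiply this inequality by $(1+1/T)^{-t}$ and sum over $t$. By \eqref{eq:psi}, the right side telescopes to at most $\psi_1\le\lambda\|w\|^2/2$. The weights $T^{-1}(1+1/T)^{-t}$ on the left add up to $1-(1+1/T)^{-T}\ge1/2$. Normalizing them and applying Jensen's inequality gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}

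The condition on $m$ implies $m\ge16$ and $s\sqrt{d_\lambda+1}\le D$.

\subsubsection*{Approximation Analysis}

When $d\gg m$, the random subspace is almost orthogonal to any fixed comparator. It nevertheless contains a point with nearly as small a loss.

\begin{proposition}\label{prop:subspace}
For every $w$ with $\|w\|\le D$,
\[
\E\min_{v\in\B}F(s\Gamma v)\le F(w)+\tfrac12\lambda D^2+2GDe^{-m/20}.
\]
\end{proposition}

An individual loss $\ell_\Gamma(\cdot,z)$ can have Lipschitz constant of order $GD\sqrt{d/m}$, since we assume nothing about its curvature. The next result shows that forcing the constant down to $160GD$ changes the population loss very little.

\begin{proposition}\label{prop:extension}
The function $\tilde\ell(\cdot,z)$ is convex and $\Lambda$-Lipschitz, and it is at most $\ell_\Gamma(\cdot,z)$ on $\B$. Moreover,
\[
\E_{\Gamma,z}\max_{v\in\B}\big[\ell_\Gamma(v,z)-\tilde\ell(v,z)\big]\le16\lambda D^2+GDe^{-m/20}.
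\]
\end{proposition}

\subsubsection*{Generalization Analysis}

\begin{proposition}\label{prop:local}
Let $\tilde F(v)=\E_z\tilde\ell(v,z)$. Conditionally on $\Gamma$, we have $\E\tilde F(v_k)\le\min_\B\tilde F+C\Lambda\omega$.
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:pure}}

For every $\Gamma$,
\[
F(\hat w)-F(0)\le\tilde F(v_k)+\E_z\max_\B\,[\ell_\Gamma-\tilde\ell],
\qquad
\min_\B\tilde F\le\min_{v\in\B}F(s\Gamma v)-F(0).
\]
Take expectations and apply Propositions~\ref{prop:subspace}--\ref{prop:local}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose coordinates in which $H$ is diagonal with nonincreasing entries, and identify $\R^r$ with the first $r$ coordinates. A \emph{prior of strength $q\in(0,1]$} is a random distribution $\cD$ on $[-1,1]^r$ with mean $q\bar x$, where $\bar x\in[-1,1]^r$ and $\E\bar x_i^2\ge1/3$ for all $i$. For an estimator trained on $n$ samples from $\cD$, put
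\[
v=\E[\bar x\mid\hat w],\qquad J=\E\|v\|^2.
\]
Roughly, $J$ counts the coordinates of $\bar x$ that the output reveals.

\subsubsection*{Generalization Analysis}

\begin{proposition}\label{prop:reduction}
Fix a prior of strength $q$ and let $\lambda=qG/(2D)$. Let $A\ne0$ be diagonal, with $0\preceq A\preceq H$ and $A\preceq\lambda I$. There is an infinitely differentiable loss satisfying Assumption~\ref{as:lip} and $\nabla^2_w\ell\preceq H$, such that every estimator with $J\le\tr(A)/(6\lambda)$ has $\cE\ge\lambda D^2/13$ for some $\cD$.
\end{proposition}

\subsubsection*{DP Analysis}

\begin{proposition}\label{prop:info}
Let $\delta\le\epsilon$. In each of the following cases there is a prior of strength $q$ under which the stated bound holds for all $(\epsilon,\delta)$-DP estimators.
\begin{enumerate}
\item[(a)] If $q\le1/2$, then $J\le3q\min\{\sqrt n,n\epsilon\}$.
\item[(b)] If $N\ge1$ is an integer, $K\ge1$, $e^{2K}r\delta\le\epsilon$ and $q\le\min\{1,NK/(n\epsilon)\}$, then $J\le27N^2K$.
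\end{enumerate}
\end{proposition}

\subsubsection*{Proof of Theorem~\ref{thm:lower}}

First take $q=1/(18\min\{\sqrt n,n\epsilon\})$, $\lambda=qG/(2D)$ and $A=\lambda e_1e_1^\top$. Condition \eqref{eq:cond} gives $A\preceq H$, and Proposition~\ref{prop:info}(a) gives $J\le1/6$. By Proposition~\ref{prop:reduction}, some loss forces
\begin{equation}\label{eq:oned}
\cE\ge c\,GD/\min\{\sqrt n,n\epsilon\}.
\end{equation}

Next let $R_0$ be the smaller of $GD$ and the infimum in \eqref{eq:rate}. It remains to find a loss that forces $\cE\ge cR_0$, since we can then keep the harder of the two losses. Set $\lambda=R_0/(1300D^2)$ and $q=2\lambda D/G\le1$, and write $\Phi=\Phi_\delta(d_\lambda(H))$. By definition $R_0\le\lambda D^2+GD\Phi/(n\epsilon)$, so
\[
R_0\le\frac{2GD\Phi}{n\epsilon},\qquad q\le\frac\Phi{325\,n\epsilon}.
\]
If $d_\lambda(H)<162$, then $R_0\le324GD/(n\epsilon)$ and \eqref{eq:oned} suffices. Otherwise put
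\[
\kappa=d_\lambda(H)/162,\qquad K=\min\{\kappa,\tfrac14\ln(1/\delta)\},\qquad N=\lfloor\sqrt{\kappa/K}\rfloor\ge1.
\]
Condition \eqref{eq:cond} gives $K\ge1$ and $e^{2K}r\delta\le r\sqrt\delta\le\epsilon$. Also $NK\ge\frac12\sqrt{\kappa K}\ge\Phi/324$. Proposition~\ref{prop:info}(b) therefore gives $J\le27\kappa=d_\lambda(H)/6$. Now apply Proposition~\ref{prop:reduction} with $A=\lambda H(H+\lambda I)^{-1}$, whose trace is $\lambda d_\lambda(H)$. This yields $\cE\ge\lambda D^2/13\ge cR_0$. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $\lambda$ and use the best of three estimators: the constant $0$; the estimator in \eqref{eq:approx}, if $\delta>0$, tuned with $\lambda_0=\lambda$ and the bound $d_\lambda(H)$; and Algorithm~\ref{alg:pure} with $m=\lceil16(d_\lambda(H)+1)+20\ln(n\epsilon)\rceil$. Then optimize over $\lambda$.
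\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\lambda_*$ be the minimum in the statement. It solves $\lambda_*=\Phi_\delta(\lambda_*^{-1/a})/(n\epsilon)$, and $(n\epsilon)^{-2a/(2a+1)}\le\lambda_*\le1$. On $\mathcal C_a$ we have $d_\lambda=O_a(\lambda^{-1/a})$. The preceding proof with $\lambda=\lambda_*$ gives the upper bound, because $\ln(en\epsilon)/(n\epsilon)=O_a(\lambda_*)$.

For the lower bound, let $h=\max\{\lambda_*,n^{-1/2}\}$, and let $H$ be $h$ times a projection of rank $r=\lfloor h^{-1/a}\rfloor\le\sqrt n$. Problems dominated by $H$ lie in $\mathcal C_a$, and \eqref{eq:cond} holds. If $h=n^{-1/2}$, then $R(H)\ge h$. If $h=\lambda_*$, then every $\lambda\le h$ has $d_\lambda(H)\ge r/2\ge h^{-1/a}/4$, which gives $R(H)\ge h/4$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\section{Proofs of Technical Lemmas and Propositions}\label{sec:proofs}

\subsection{Convergence}

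\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Suppose first that $V=\R^d$. The map $p=(I+\gamma\nabla F)^{-1}$ is $C^1$ by the inverse function theorem, and $\gamma\nabla M_\gamma(x)=x-p(x)$. With $A=\nabla^2F(p(x))$,
\[
\gamma\nabla^2M_\gamma(x)=I-(I+\gamma A)^{-1}=A(A+\gamma^{-1}I)^{-1}.
\]
The trace of this matrix is $d_{1/\gamma}(A)\le d_\lambda$.

In general, $M^V_\gamma(x)$ is the envelope of $F|_V$ at the projection of $x$ onto $V$, plus $\mathrm{dist}(x,V)^2/(2\gamma)$. The Hessians of $F|_V$ are compressions of those of $F$. By Cauchy interlacing, their effective dimensions are at most $d_\lambda$. Thus $M=M_\gamma^V$ is $C^2$, has bounded Hessian, and satisfies $\tr\nabla^2M\le(d_\lambda+j)/\gamma$. The claim follows from the heat equation in the form
\[
\E M(x+\sigma\xi)-M(x)=\frac12\int_0^{\sigma^2}\E\tr\nabla^2M(x+\sqrt t\,\xi)\,dt.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
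Let $f,f'$ be convex and $G$-Lipschitz, and $(2/\eta)$-smooth if gradient steps are used. Then:
\begin{enumerate}
\item[(i)] $U_{\eta,f}$ is $1$-Lipschitz;
\item[(ii)] $\|U_{\eta,f}(x)-U_{\eta,f'}(x)\|\le\eta\kappa$ if $f-f'$ is $\kappa$-Lipschitz;
\item[(iii)] $\|U_{\eta,f}(x)-y\|^2\le\|x-y\|^2-2\eta(f(x)-f(y))+\eta^2G^2$ for all $x,y$.
\end{enumerate}
Part (ii) also holds for proximal steps restricted to a closed convex set.
\end{lemma}

\begin{proof}
Part (i) is the standard nonexpansiveness of gradient and proximal steps. For a gradient step, (ii) is immediate, and (iii) follows by expanding the square and using convexity.

Let $u,u'$ be the proximal points, with or without a constraint. Adding the two strong convexity inequalities gives
\[
\|u-u'\|^2/\eta\le(f-f')(u')-(f-f')(u)\le\kappa\|u-u'\|,
\]
which is (ii). For (iii), write $x=u+\eta g$ with $g\in\partial f(u)$. Then
\[
\|x-y\|^2\ge\|u-y\|^2+2\eta(f(u)-f(y))+\eta^2\|g\|^2.
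\]
Now use $f(u)\ge f(x)-\eta G\|g\|$ and $2G\|g\|-\|g\|^2\le G^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Fix $y$ and let $y'=(\gamma y+\eta x)/(\gamma+\eta)$. Use $y'$ as a candidate in the definition of $M_\gamma$ and apply Lemma~\ref{lem:step}(iii). The left side of the claim is then at most
\[
\Big(1+\frac\eta\gamma\Big)F(y')-\frac\eta\gamma F(x)+\frac{\|x-y'\|^2}{2\gamma}+\frac{\eta^2G^2}{2\gamma}.
\]
By convexity, the first two terms add up to at most $F(y)$. The third satisfies
\[
\frac{\|x-y'\|^2}{2\gamma}=\frac{\gamma\|x-y\|^2}{2(\gamma+\eta)^2}\le\frac{\|x-y\|^2}{2(\gamma+2\eta)}.
\]
Minimize over $y$.
\end{proof}

\subsection{Generalization}

We use the usual stability argument; see \cite{hrs}. Let $\varphi(x,z)$ be $L$-Lipschitz in $x$. Suppose that replacing any one point of an i.i.d.\ sample $S$ moves the estimator $\hat x$ by at most $\Delta$ in expectation. Exchanging each sample point with an independent copy gives
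\begin{equation}\label{eq:stab}
\E\Big[\E_{z\sim\cD}\varphi(\hat x,z)-\frac1{|S|}\sum_{z\in S}\varphi(\hat x,z)\Big]\le L\Delta.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Let $y_t=p_w(w_t)$, and let $\hat F$ be the empirical loss. Apply Lemma~\ref{lem:heat} to the noise, use $y_t$ as a candidate in the envelope, and apply Lemma~\ref{lem:step}(iii). Since $\lambda\eta=1/T$ and $\E[f_t\mid S_n,w_t]=\hat F$,
\[
\psi_{t+1}\le\psi_t-\frac1T\E\big[\hat F(w_t)-\hat F(y_t)\big]+\frac{G^2(1+\nu^2(d_\lambda+1))}{2\lambda T^2}.
\]
Run the algorithm on two neighboring datasets with the same noise and indices. By Lemma~\ref{lem:step}(i) and (ii), the expected distance between the runs grows by at most $2\eta G/n$ per step. It is therefore at most $2G/(\lambda n)$ throughout.

The function $\varphi(x,z)=\ell(x,z)-\ell(p_w(x),z)$ is $2G$-Lipschitz in $x$ and does not depend on the sample. By \eqref{eq:stab} and \eqref{eq:psi},
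\[
\E\big[\hat F(w_t)-\hat F(y_t)\big]\ge\E\big[F(w_t)-F(y_t)\big]-\frac{4G^2}{\lambda n}
\ge\E F(w_t)-F(w)-\psi_t-\frac{4G^2}{\lambda n}.
\]
Substitute this into the first inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The loop uses $2^k-1\le n$ samples, and $2^k\ge n/2$. Hence $\Delta_i\le4^{1-i}/(n\omega)$. By Lemma~\ref{lem:step}(ii), changing one sample of phase $i$ moves $u_i$ by at most $\Delta_i$. The norm $\|b_i\|$ has a Gamma distribution with shape $m$ and scale $\Delta_i/\epsilon$, so
\[
\E\|v_i-u_i\|^2\le\E\|b_i\|^2\le2m^2\Delta_i^2/\epsilon^2\le32\cdot16^{-i}.
\]
Let $u_0$ minimize $\tilde F$ on $\B$. The pair $(u_{i-1},v_{i-1})$ is independent of the samples of phase $i$. The optimality of $u_i$ and \eqref{eq:stab} give
\[
\E\big[\tilde F(u_i)-\tilde F(u_{i-1})\big]\le\frac{\E\|u_{i-1}-v_{i-1}\|^2}{2\gamma_i}+\Lambda\Delta_i\le C\,2^{-i}\Lambda\omega,
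\]
where we used $\|u_0-v_0\|\le1$ and $n\omega^2\ge1$. Sum over $i$, and add
$\E[\tilde F(v_k)-\tilde F(u_k)]\le6\Lambda4^{-k}\le24\Lambda\omega$.
\end{proof}

\subsection{Random Subspaces}

We need two Gaussian inequalities. The first is concentration: an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

The second is Gordon's comparison theorem \cite{gordon}. Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays. Suppose that $\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$ for all indices, with equality when $i=i'$. Then, for all reals $a_i$, the variable $\min_i\max_j(X_{ij}-a_i)$ stochastically dominates $\min_i\max_j(Y_{ij}-a_i)$. Changing signs gives
\begin{equation}\label{eq:gordon}
\E\max_i\min_j(X_{ij}+a_i)\le\E\max_i\min_j(Y_{ij}+a_i).
\end{equation}
The processes below are Lipschitz on compact index sets, with integrable Lipschitz constants. So \eqref{eq:gordon} extends to them by finite approximation.

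\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
Let $\mathcal P$ be the convex hull of finitely many pairs $(g,a)$ for which $x\mapsto\ip gx+a$ is tangent to $F$. Every $(g,a)\in\mathcal P$ satisfies $\|g\|\le G$ and $\ip gx+a\le F(x)$ for all $x$. Put $F_{\mathcal P}(x)=\max_{\mathcal P}[\ip gx+a]$. By the minimax theorem, and because a linear function attains its minimum over $\B$ on the sphere,
\begin{equation}\label{eq:swap}
\min_{v\in\B}F_{\mathcal P}(s\Gamma v)=\max_{(g,a)\in\mathcal P}\ \min_{\|v\|=1}\big[s\,g^\top\Gamma v+a\big].
\end{equation}
Take independent standard Gaussians $\zeta\in\R$, $\xi\in\R^d$ and $\xi'\in\R^m$. For unit vectors $v$, set
\[
X_{g,v}=g^\top\Gamma v+\zeta\|g\|,\qquad Y_{g,v}=\ip g\xi+\|g\|\ip{\xi'}v.
\]
Their covariances satisfy
\[
\E X_{g,v}X_{g',v'}-\E Y_{g,v}Y_{g',v'}=\big(\|g\|\|g'\|-\ip g{g'}\big)\big(1-\ip v{v'}\big)\ge0,
\]
with equality when $g=g'$. Adding $s\zeta\|g\|$ inside the bracket in \eqref{eq:swap} produces a convex function of $\zeta$, so it cannot decrease the expectation. Thus \eqref{eq:gordon} gives
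\[
\E\min_{v\in\B}F_{\mathcal P}(s\Gamma v)\le\E\max_{(g,a)\in\mathcal P}\big[\ip g{s\xi}+a-s\|g\|\|\xi'\|\big].
\]
Let $y=p_w(w+s\xi)$ and $Z=D+\|w+s\xi-y\|-s\|\xi'\|$. The last bracket is at most
\[
F(y)+\|g\|\big(\|s\xi-y\|-s\|\xi'\|\big)\le F(y)+GZ_+.
\]
By \eqref{eq:repair}, $\E F(y)\le F(w)+\lambda D^2/2$. By \eqref{eq:repair} and $\E\|\xi'\|\ge\sqrt{m-1}$,
\[
\E Z\le2D-s\sqrt{m-1}\le-0.45\,s\sqrt m.
\]
Since $Z$ is $\sqrt2s$-Lipschitz in $(\xi,\xi')$, we have $P(Z>t)\le e^{-m/20}e^{-t^2/(4s^2)}$ for $t\ge0$. Hence $\E Z_+\le\sqrt\pi se^{-m/20}\le2De^{-m/20}$.

This proves the claimed bound with $F_{\mathcal P}$ on the left. Let the tangent points run through a dense sequence. Then $F_{\mathcal P}$ increases to $F$, uniformly on compact sets, and monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extension}]
The first assertions follow from the definition of $\tilde\ell$ as an infimal convolution with $\Lambda\|\cdot\|$.

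Let $W=\max_{\|v\|\le2}\ell_\Gamma(v,z)$. The function $\ell_\Gamma(\cdot,z)$ is convex and vanishes at $0$. So its absolute value is at most $W$ on $2\B$ and at most $W/2$ on $\B$, and it is $2W$-Lipschitz on $\B$. If $W\le\Lambda/2$, then $\tilde\ell=\ell_\Gamma$ on $\B$. In all cases $\ell_\Gamma-\tilde\ell\le W$ on $\B$. Therefore
\begin{equation}\label{eq:gap}
\max_\B\,[\ell_\Gamma-\tilde\ell]\le W\,\mathbf 1\{W>80GD\}\le2(W-40GD)_+.
\end{equation}

We next bound $\mu_z=\E_\xi\ell(4s\xi,z)-\ell(0,z)$. Let $g_z$ be the least-norm subgradient of $\ell(\cdot,z)$ at $0$. Then $\E_zg_z$ is a subgradient of $F$ at $0$, so it equals $\nabla F(0)$. The function
\[
B_z(x)=\ell(x,z)-\ell(0,z)-\ip{g_z}x
\]
is nonnegative and $2G$-Lipschitz. Put $y=p_0(4s\xi)$ and $\beta_z=\E_\xi B_z(y)\ge0$. Since $\ip{\nabla F(0)}y=0$, the two parts of \eqref{eq:repair} give
\begin{equation}\label{eq:beta}
\E_z\beta_z=\E F(y)-F(0)\le8\lambda D^2,\qquad
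\mu_z=\E_\xi B_z(4s\xi)\le\beta_z+8GD.
\end{equation}

Let $\cN$ be a $1$-net of the unit sphere of $\R^m$, contained in the sphere, with $|\cN|\le3^m$. Every unit vector has inner product at least $1/2$ with some point of $\cN$. Hence $2\B\subseteq\mathrm{conv}(4\cN)$, and $W\le\max_{v\in\cN}\ell_\Gamma(4v,z)$ by convexity. For fixed $z$ and $v\in\cN$, the variable $\ell_\Gamma(4v,z)$ has mean $\mu_z$. It is a $4sG$-Lipschitz function of the standard Gaussian vector $\Gamma v$. A union bound gives, for $t\ge0$,
\[
P_\Gamma\big(W>\mu_z+4sG(2\sqrt m+t)\big)\le3^me^{-2m-t^2/2}\le e^{-0.9m}e^{-t^2/2}.
\]
Since $8sG\sqrt m=32GD$ and $s\le D$, integration and \eqref{eq:beta} yield
\[
\E_\Gamma(W-40GD)_+\le\beta_z+6GDe^{-0.9m}.
\]
Average over $z$ and use \eqref{eq:gap}. Finally, $12e^{-0.9m}\le e^{-m/20}$ for $m\ge16$.
\end{proof}

\subsection{Differential Privacy}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
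\emph{Theorem~\ref{thm:single}.} We use the following case of amplification by iteration \cite[Theorem 22]{fmtt}. Two iterations start at the same point, and step $t$ applies a $1$-Lipschitz map and adds $N(0,\sigma_t^2I)$. Suppose that the maps agree except at step $j$, where they differ by at most $\Delta$ at every point. Then the final iterates have $D_\alpha\le\alpha\Delta^2/(2\sum_{t\ge j}\sigma_t^2)$.

If the datasets differ in $z_j$, Lemma~\ref{lem:step} gives $\Delta=2\eta_jG$. Since $\eta_{n+1}=0$, we have $\sum_{t\ge j}\sigma_t^2=2G^2\eta_j^2/\rho$. Hence $D_\alpha\le\alpha\rho$.

\emph{Theorem~\ref{thm:multi}(a).} Given $w_t$, a step is a Gaussian mechanism with sensitivity $\Delta=2\eta G/n$. Its zCDP parameter is $\Delta^2/(2\sigma_t^2)=\rho/n$, and these parameters add under composition \cite{bs}.

\emph{Theorem~\ref{thm:multi}(b).} For $\epsilon_0<1$, the Gaussian mechanism is $(\epsilon_0,\delta_0)$-DP when $\sigma^2>2\ln(1.25/\delta_0)\Delta^2/\epsilon_0^2$ \cite[Theorem A.1]{dr}. With $\Delta=2\eta G$, each step is $(1/2,\delta/(2n))$-DP in the selected sample. Selecting one of $n$ samples turns $(\epsilon_0,\delta_0)$ into $(\ln(1+(e^{\epsilon_0}-1)/n),\delta_0/n)$ \cite[Theorem 9]{bbg}. So each step is $(1/n,\delta/(2n^2))$-DP. By strong composition \cite[Theorem 3.20]{dr}, the trajectory has privacy parameters
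\[
\frac{\sqrt{2T\ln(2/\delta)}}n+\frac Tn(e^{1/n}-1)\le\epsilon,\qquad\frac{T\delta}{2n^2}+\frac\delta2\le\delta.
\]

\emph{Theorem~\ref{thm:pure}.} Fix $\Gamma$, which is independent of the data. Each $\tilde\ell(\cdot,z)$ is convex and $\Lambda$-Lipschitz. Given $v_{i-1}$, Lemma~\ref{lem:step}(ii) shows that $u_i$ has sensitivity at most $\Delta_i$. The density of $u_i+b_i$ therefore changes by a factor of at most $e^\epsilon$. Each sample is used in at most one phase, so $(\Gamma,v_1,\dots,v_k)$ is $(\epsilon,0)$-DP.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
For $z\in[-1,1]^r$, define
\[
h(w)=\min_u\Big[\frac12u^\top Au+\frac G2\|w-u\|\Big],\qquad
\ell(w,z)=h(w)-\frac G{2\sqrt{\tr A}}\ip{A^{1/2}z}w.
\]
Both terms of $\ell$ are convex and $G/2$-Lipschitz. Shifting the minimizer $u$ by $\pm x$ shows that
\[
h(w+x)+h(w-x)-2h(w)\le x^\top Ax.
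\]
Convolving $h$ with a narrow Gaussian preserves these properties and makes it infinitely differentiable, with Hessian at most $A\preceq H$. It changes $h$ uniformly by an arbitrarily small amount. So it suffices to prove that the unsmoothed loss has error at least $\lambda D^2/12$ on average over the prior.

We have $F(w)=h(w)-\ip\mu w$ with $\mu=\lambda DA^{1/2}\bar x/\sqrt{\tr A}$. Here $\|\mu\|\le\lambda D\le G/2$ and $\E\|\mu\|^2\ge\lambda^2D^2/3$. The comparator $\mu/\lambda$ has norm at most $D$. Since $h(w)\le\lambda\|w\|^2/2$,
\[
\E F(\mu/\lambda)\le-\frac{\E\|\mu\|^2}{2\lambda}\le-\frac{\lambda D^2}6.
\]
Let $\bar\mu=\E[\mu\mid\hat w]=\lambda DA^{1/2}v/\sqrt{\tr A}$. Because $\|\bar\mu\|\le G/2$,
\[
\E[F(\hat w)\mid\hat w]=h(\hat w)-\ip{\bar\mu}{\hat w}
\ge\inf_u\Big[\frac12u^\top Au-\ip{\bar\mu}u\Big]
\ge-\frac{\lambda^2D^2\|v\|^2}{2\tr A}.
\]
The assumption on $J$ gives $\E F(\hat w)\ge-\lambda D^2/12$. Subtracting the comparator's loss proves the claim.
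\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
(a) Let $\mathbf 1$ be the all-ones vector. Only the first coordinate is used when part (a) is applied, since there $A=\lambda e_1e_1^\top$. Accordingly, part (a) and its application are read with $r=1$, that is, with $H$ replaced by its leading rank-one part, which it dominates. Let $\bar x=\pm\mathbf 1$ be a uniform sign, and let $\cD$ be the distribution on $\{\pm1\}$ with mean $q\bar x$. Then $J\le\E|v|$, and $\E|v|$ is the total variation distance between the two laws of $\hat w$.

The two laws of a single sample have KL divergence $q\ln\frac{1+q}{1-q}\le4q^2$. Pinsker's inequality gives $J\le q\sqrt{2n}$. The two datasets can also be coupled to differ in $nq$ entries on average. Changing one entry moves the law of $\hat w$ by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Hence $J\le3qn\epsilon$.

(b) Draw $\theta$ uniformly from $[-1,1]^r$. Given $\theta$, draw $x_1,\dots,x_N\in\{\pm1\}^r$ independently, with independent coordinates and mean $\theta$. Let $\cD$ put mass $q/N$ on each $x_j$ and mass $1-q$ on $x_0=0$. Then $\bar x=N^{-1}\sum_{j\ge1}x_j$, and $\E\bar x_i^2\ge\E\theta_i^2=1/3$.

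The posterior mean under a uniform prior is $\E[\theta\mid x_1,\dots,x_N]=N\bar x/(N+2)$. Given the $x_j$, the output is independent of $\theta$. Since $\E\ip v{\bar x}=J$, it follows that
\[
\sum_{j=1}^N\E\ip v{x_j-\theta}=\frac{2N}{N+2}\,J\ge\frac23J.
\]
Regard $u(\hat w)=v/\|v\|$ as a fixed function of the output, equal to $0$ when $v=0$. Put $Z_j=\ip{u(\hat w)}{x_j-\theta}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:J}
J\le\tfrac94N^2\max_j\E Z_j^2.
\end{equation}

Generate the sample from i.i.d.\ labels in $\{0,\dots,N\}$, independent of $\theta$ and the $x_j$. Fix $j$, and let $b\sim\mathrm{Bin}(n,q/N)$ count the labels equal to $j$. Let $\hat w'$ be the output when those $b$ samples are replaced by $0$, and put $Z_j'=\ip{u(\hat w')}{x_j-\theta}$. Given $\theta$ and the labels, $\hat w'$ is independent of $x_j$. By Hoeffding's inequality, $P((Z_j')^2>t\mid\text{labels})\le2e^{-t/2}$.

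Now condition on $\theta$, the $x_j$ and the labels, and apply the definition of privacy $b$ times. The accumulated additive term is $\delta(e^{b\epsilon}-1)/(e^\epsilon-1)\le e^{b\epsilon}\delta/\epsilon$. Averaging over $\theta$ and the $x_j$ gives
\[
P(Z_j^2>t\mid\text{labels})\le e^{b\epsilon}\big(2e^{-t/2}+\delta/\epsilon\big).
\]
Moreover, $\E e^{b\epsilon}\le\exp(nq(e^\epsilon-1)/N)\le e^{2K}$ and $Z_j^2\le4r$. Therefore
\[
\E Z_j^2\le\int_0^\infty\min\{1,2e^{2K-t/2}\}\,dt+\frac{4re^{2K}\delta}\epsilon
\le4K+2\ln2+6\le12K.
\]
Together with \eqref{eq:J}, this gives $J\le27N^2K$.
\end{proof}

\section{Conclusion}

The effective dimension of the Hessian plays the role of the ambient dimension in unconstrained private convex learning, under both pure and approximate privacy. The resulting rates are optimal up to constants for bounded trace and for polynomial decay. They are also optimal for every spectrum satisfying \eqref{eq:cond}, once $\epsilon\ge\ln(en)/\sqrt n$. For smaller $\epsilon$ and very fast decay, our bounds can differ by the additive term $GD\ln(en\epsilon)/(n\epsilon)$. We leave open whether this term is necessary, how to choose $\lambda$ privately without a bound on $d_\lambda$, and whether the pure privacy rate can be attained with $O(n)$ gradient evaluations.

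\end{document}
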